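\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathcal{H}_q}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Sharp Maximal Inequalities for Partial Sums\\ under Arbitrary Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiao, Han and Weissman bounded the mean of a variable selected from $n$ centered variables with bounded $p$-th moments. We determine, to leading order, how far their bound can be improved for partial sums whose increments have $p$-th moments at most the elapsed time, where $1<p<\infty$ and the total time is one. The best bound in terms of the selection probabilities alone is an explicit constant $c_p$ times a Lorentz norm of the self-information of the selected index, up to a logarithmic error. No function of the Shannon entropy can serve instead. We also find the leading term of the largest bias for every fixed set of times and every distribution of the index. For $p=2$ our examples can be taken to have uncorrelated increments. As a consequence, the best constant in the $L^p$ Rademacher--Menshov inequality is $c_p\ln n+O_p(1)$.
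\end{abstract}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be centered random variables, and let $T\in\{1,\dots,n\}$ be a random index that may depend on them in any way. Write $w_i=\Prob(T=i)$. Fix $1<p<\infty$ and let $1/p+1/q=1$. Two known inequalities are our starting point. The first is due to Rademacher and Menshov for orthogonal summands. For the form below see Serfling~\cite{serfling} and M\'oricz~\cite{moricz}.

\begin{lemma}\label{lem.rm}
Let $a_1,\dots,a_n\ge0$, and suppose that $\E|X_i+\dots+X_j|^p\le a_i+\dots+a_j$ for all $i\le j$. Then
\begin{align}\label{eq.rm}
\Big\|\max_{k\le n}|X_1+\dots+X_k|\Big\|_p\le \log_2(2n)\,(a_1+\dots+a_n)^{1/p}.
\end{align}
\end{lemma}

The second, due to Jiao, Han and Weissman, takes the selection rule into account.

\begin{lemma}[{\cite[Theorem 1]{jhw}}]\label{lem.jhw}
If $\norm{Z_i}_p\le\sigma$ for all $i$, then
\begin{align}
|\E Z_T|\le \sigma n^{1/p}H(T;q),\qquad
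H(T;q)=\Big(\sum_i\big(w_i^{1-p}+(1-w_i)^{1-p}\big)^{1-q}\Big)^{1/q}.
\end{align}
\end{lemma}

Under exponential moment conditions the bias $\E Z_T$ is controlled by the Shannon entropy $H(T)$, with no reference to $n$~\cite{rz,jhw0}. The factor $n^{1/p}$ in Lemma~\ref{lem.jhw} cannot be removed: take $T$ uniform and $Z_i$ proportional to $\one(T=i)-1/n$. For $p=2$, even independence of the $Z_i$ improves the worst case only by a constant factor~\cite{vbm}.

We ask how far Lemma~\ref{lem.jhw} can be improved when the candidates are partial sums, as when an analyst inspects a whole cumulative record and then chooses where to cut it. Thus we assume that there are distinct times $t_1,\dots,t_n\in[0,1]$, listed in any order, such that
\begin{align}\label{eq.inc}
\E|Z_i-Z_j|^p\le|t_i-t_j|,\qquad 1\le i,j\le n.
\end{align}
This is the hypothesis of Lemma~\ref{lem.rm} after normalization. Subtracting $Z_1$ from every $Z_i$ does not change $\E Z_T$, so Lemma~\ref{lem.jhw} applies with $\sigma=1$. The answer involves the constant
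\begin{align}
c_p=\Big(4\,\Gamma(p+1)\sum_{k\ge0}(2k+1)^{-p}\Big)^{-1/p}.
\end{align}
For example, $c_2=c_4=1/\pi$. We prove the following.
\begin{enumerate}
\item Under~\eqref{eq.inc}, the bound $n^{1/p}H(T;q)$ can be replaced by $c_p\Hq(T)+O_p(1)$, where
\begin{align}
\Hq(T)=\int_0^\infty\Prob\Big(\ln\frac1{w_T}>u\Big)^{1/q}du.
\end{align}
At $q=1$ this integral would be $H(T)$. For every distribution of $T$ we construct times and variables that attain the bound up to $O_p(\ln(2+\Hq(T)))$.
\item When the times are prescribed as well, the largest bias is $c_pS+O_p(\sqrt{S\ln S})$. Here $S$ is an explicit functional of the law of $t_T$, defined in~\eqref{eq.S}.
\item The best constant in~\eqref{eq.rm} is $c_p\ln n+O_p(1)$.
\end{enumerate}

The closest earlier results concern the maximum. Talagrand~\cite{talagrand} studied it under general increment conditions by means of majorizing measures. For orthogonal increments on an arbitrary set of times, Paszkiewicz~\cite{pasz} and Bednorz~\cite{bed13} characterized it up to constant factors. The constant in the orthogonal Rademacher--Menshov inequality is studied in~\cite{bed06}. Its asymptotic value $(\ln n)/\pi$ follows from the link with triangular truncation~\cite{kp} and the estimates in~\cite{mathias}, so we claim no novelty for that case of item~3. Fixing the law of the index is an idea of Fernique~\cite{fernique} for Gaussian processes. When a full covariance matrix is prescribed, the largest bias is the trace of a matrix square root~\cite{aln}. We know of no earlier determination of the leading constant in items~1 and~2, or in item~3 for $p\ne2$.

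Several ingredients are borrowed. A randomly translated logarithmic peak is the mechanism behind Menshov's example. The number $2c_p^{-p}$ is the one-dimensional value of the constant that Parini and Ruf~\cite[Proposition 5.1]{pr} computed for Moser's truncated logarithms in fractional Sobolev spaces. Our upper bounds replace dyadic chaining by a reproducing formula of Calder\'on type.

Section~\ref{sec.prelim} fixes notation, and Section~\ref{sec.main} contains the theorems, their proofs and their consequences. Appendix~\ref{sec.aux} proves the auxiliary lemmas. Appendix~\ref{sec.classical} recalls the proof of Lemma~\ref{lem.rm}.

\section{Preliminaries}\label{sec.prelim}

The letter $C$ denotes positive constants that depend only on $p$. For a function $k$ on $\R$, its dilation is $k_h(x)=h^{-1}k(x/h)$.

For a random variable $X\ge0$, the Lorentz norm is $\norm{X}_{q,1}=\int_0^\infty\Prob(X>u)^{1/q}du$. It is monotone and satisfies the triangle inequality~\cite{lorentz}. For $a\ge1$, direct integration gives
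\begin{align}\label{eq.tail}
\Prob(X>u)\le ae^{-u}\ \text{ for all }u\ge0\quad\Longrightarrow\quad\norm{X}_{q,1}\le\ln a+q.
\end{align}
Let $\imath=\ln(1/w_T)$, so that $\Hq(T)=\norm{\imath}_{q,1}$. Since $\Prob(\imath>u)\le ne^{-u}$,
\begin{align}\label{eq.Hrange}
H(T)\le\Hq(T)\le\ln n+q.
\end{align}

Let $\mu=\sum_iw_i\delta_{t_i}$ be the law of $t_T$, and define
\begin{align}\label{eq.S}
A(h)=\int_\R\Big(\frac{\mu([x,x+h))}{h}\Big)^{1/q}dx,\qquad S=S(\mu)=\int_0^1A(h)\,\frac{dh}h.
\end{align}
For $h\le1$ we have $A(h)\le2$ by H\"older's inequality. Also $h^{1/p}\le A(h)\le nh^{1/p}$, so $p\le S<\infty$.

Three functions on $\R$ will be used:
\begin{align}
L(x)=\ln\Big|\frac{x+1/2}{x-1/2}\Big|,\qquad g=c_p^p\,|L|^{p-1}\operatorname{sgn}L,\qquad \kappa=gL=c_p^p|L|^p.
\end{align}
By Lemma~\ref{lem.log}, $\kappa$ is a probability density. Moreover $|g|^q=c_p^q\kappa$, and $\kappa(x)\le C|x|^{-p}$ for $|x|\ge1$.

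Finally, we say that $(Z_i)$ has \emph{uncorrelated increments} if, once the times are sorted, the successive differences of the $Z_i$ are uncorrelated and their variances equal the gaps between the times. Then~\eqref{eq.inc} holds with equality for $p=2$.

\section{Main results}\label{sec.main}

The first theorem concerns bounds which, like Lemma~\ref{lem.jhw}, use only the selection probabilities.

\begin{theorem}\label{thm.one}
If $Z_1,\dots,Z_n$ are centered and satisfy~\eqref{eq.inc}, then every random index $T$ satisfies
\begin{align}\label{eq.oneup}
|\E Z_T|\le c_p\Hq(T)+C.
\end{align}
Conversely, for every distribution on $\{1,\dots,n\}$ there exist times $t_i$, centered variables $Z_i$ satisfying~\eqref{eq.inc}, and an index $T$ with that distribution, such that
\begin{align}\label{eq.onelow}
\E Z_T\ge c_p\Hq(T)-c_p\ln(2+\Hq(T))-C.
\end{align}
If $p=2$, these variables can be taken to have uncorrelated increments.
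\end{theorem}

\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem.interp}, the $Z_i$ extend to a piecewise linear process $(Z(t))_{t\in\R}$ with $\E|Z(s)-Z(t)|^p\le|s-t|$. Subtracting $Z(0)$, we may assume that $Z(0)=0$.

For later use we include a weight. Let $Y\ge0$ have $\norm{Y}_q=1$, and let $\nu$ be the law of $t_T$ under $Y^q\,d\Prob$. Put $I_h=[-h/2,1+h/2]$. Apply Lemma~\ref{lem.repro} to each path at the point $t_T$, multiply by $Y$, and take expectations. H\"older's inequality gives
\begin{align}
\E[Y|Z_T|]&\le C+\int_0^1\int_{I_h}\norm{Z(y+h/2)-Z(y-h/2)}_p\,\norm{Y g\Big(\frac{y-t_T}h\Big)}_q\,dy\,\frac{dh}{h^2}\notag\\
&\le C+c_p\Phi(\nu),\qquad\text{where }\ \Phi(\nu)=\int_0^1\int_{I_h}(\nu*\kappa_h)(y)^{1/q}\,dy\,\frac{dh}h.\label{eq.master}
\end{align}
Indeed, the first norm is at most $h^{1/p}$ and the second equals $c_p\big(h\,(\nu*\kappa_h)(y)\big)^{1/q}$. Once $Z(0)=0$, inequality~\eqref{eq.master} does not require the variables to be centered.

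Taking $Y=1$, we obtain~\eqref{eq.oneup} from the estimate
\begin{align}\label{eq.PhiH}
\Phi(\mu)\le\Hq(T)+C,
\end{align}
which we now prove. Write $(\mu*\kappa_h)(y)=\sum_iw_i\kappa(v_i)/h$ with $v_i=(y-t_i)/h$. Call the $i$-th term heavy if $h\le w_i(1+|v_i|)^{-p}$. Since $x\mapsto x^{1/q}$ is subadditive, each heavy term can be split off. Together they contribute to $\Phi(\mu)$ at most
\begin{align}
\sum_iw_i^{1/q}\int_\R\kappa(v)^{1/q}\int_0^{w_i(1+|v|)^{-p}}h^{1/p}\,\frac{dh}h\,dv
=p\int_\R\frac{\kappa(v)^{1/q}}{1+|v|}\,dv\le C,
\end{align}
by H\"older's inequality. Let $V$ have density $\kappa$ and be independent of $T$. The sum of the remaining terms has integral
\begin{align}
m(h)=\Prob\big(\imath+p\ln(1+|V|)>\ln(1/h)\big)
\end{align}
over $y\in\R$. Hence the integral of its $1/q$-th power over $I_h$ is at most $(1+h)^{1/p}m(h)^{1/q}\le m(h)^{1/q}+h$. The contribution of these terms to $\Phi(\mu)$ is therefore at most
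\begin{align}
\norm{\imath+p\ln(1+|V|)}_{q,1}+1\le\Hq(T)+C,
\end{align}
because $\ln(1+|V|)$ has exponential tails. This proves~\eqref{eq.PhiH}.

\medskip
\emph{Lower bound: the times.} Relabel so that $w_1\ge\dots\ge w_n$, and put $w_{n+1}=0$. We use the van der Corput points: if $i-1=\sum_kb_k2^k$ in binary, set $t_i=\sum_kb_k2^{-k-1}$.

Draw $M$ with $\Prob(M=m)=m(w_m-w_{m+1})$, and then draw $T$ uniformly from $\{1,\dots,M\}$. This gives $\Prob(T=i)=w_i$. Following the binary expansion of $M$, cut $\{0,\dots,M-1\}$ into consecutive blocks whose lengths are strictly decreasing powers of two. Let $2^J$ be the length of the block containing $T-1$, and put $\Lambda=J\ln2$.

A block of length $2^j$ starts at a multiple of $2^j$. So, given $(M,J)$, the point $t_T$ is uniform on a coset of $2^{-J}\mathbb Z$ in $\R/\mathbb Z$. Let $V'$ be uniform on $[0,1]$ and independent of $(M,T)$. Then
\begin{align}
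U=t_T+2^{-J}V'\pmod 1
\end{align}
is uniform on $\R/\mathbb Z$ and independent of $\Lambda$.

We claim that
\begin{align}\label{eq.Lambda}
\norm{\Lambda}_{q,1}\ge\Hq(T)-\ln(2+\Hq(T))-C.
\end{align}
The blocks shorter than $Me^{-u}$ have total length less than $2Me^{-u}$, so $\Prob(\ln M-\Lambda>u)\le2e^{-u}$. For $0<\epsilon\le1$ we also have
\begin{align}
\Prob\big(\imath-(1+\epsilon)\ln T>u\big)\le e^{-u}\sum_{i\ge1}i^{-1-\epsilon}\le2e^{-u}/\epsilon.
\end{align}
Since $T\le M$, the triangle inequality and~\eqref{eq.tail} yield $\Hq(T)\le(1+\epsilon)\norm{\Lambda}_{q,1}+\ln(1/\epsilon)+C$. The choice $\epsilon=1/(2+\Hq(T))$ gives~\eqref{eq.Lambda}.

\medskip
\emph{Lower bound: the variables.} For $u\ge0$ put $r=1-e^{-u}$ and
\begin{align}
\chi(u,x)=e^{-u}\sum_{k\ge1}r^{k-1}\cos2\pi kx=e^{-u}\,\frac{\cos2\pi x-r}{1-2r\cos2\pi x+r^2}.
\end{align}
The series shows that $\chi(u,\cdot)$ has mean zero, that $\chi(u,0)=1$, and that $|\partial_x\chi|\le2\pi e^u$. The fraction shows that $\chi(u,x)$ is an increasing function of $\cos2\pi x$, and that $\int_0^\infty\chi(u,x)\,du=-\ln|2\sin\pi x|$ for $x\notin\mathbb Z$.

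Let $\tau(u)=\Prob(\Lambda>u)$. Let $W_u=\tau(u)^{-1/p}$ on $\{\Lambda>u\}$ and $W_u=0$ elsewhere, so that $\norm{W_u}_p\le1$. Define
\begin{align}
Z(t)=c_p\int_0^\infty W_u\,\chi(u,t-U)\,du,\qquad Z_i=Z(t_i).
\end{align}
The paths are smooth because $\Lambda\le\ln n$. The process is centered because $U$ is uniform and independent of $\Lambda$. The sign of $\chi(u,s-U)-\chi(u,t-U)$ does not depend on $u$. Minkowski's inequality, conditionally on $U$, therefore gives
\begin{align}
\E\big[|Z(s)-Z(t)|^p\mid U\big]^{1/p}\le c_p\int_0^\infty|\chi(u,s-U)-\chi(u,t-U)|\,du
=c_p\left|\ln\Big|\frac{\sin\pi(s-U)}{\sin\pi(t-U)}\Big|\right|.
\end{align}
Now~\eqref{eq.inc} follows from Lemma~\ref{lem.log}.

The distance from $t_T$ to $U$ on the circle is at most $e^{-\Lambda}$, so $\chi(u,t_T-U)\ge1-2\pi e^{u-\Lambda}$. Put $\bar\tau(\lambda)=\Prob(\Lambda\ge\lambda)$. Then $\tau(u)\ge\bar\tau(\Lambda)$ for $u<\Lambda$, and $\Prob(\bar\tau(\Lambda)\le x)\le x$. Since $\E W_u=\tau(u)^{1/q}$, we get
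\begin{align}
\E Z_T\ge c_p\norm{\Lambda}_{q,1}-2\pi c_p\,\E\big[\bar\tau(\Lambda)^{-1/p}\big]\ge c_p\norm{\Lambda}_{q,1}-2\pi qc_p.
\end{align}
With~\eqref{eq.Lambda}, this proves~\eqref{eq.onelow}.

Finally let $p=2$. Then $Z(t)=\pi^{-1}\sum_{k\ge1}\beta_k\cos2\pi k(t-U)$, where $\beta_k$ is a function of $\Lambda$ and $\norm{\beta_k}_2\le\int_0^1r^{k-1}dr=1/k$. For a real step function $\phi$ on $[0,1]$ with Fourier coefficients $\hat\phi(k)$, averaging over $U$ gives
\begin{align}
\E\Big(\int_0^1\phi Z'\Big)^2=2\sum_{k\ge1}k^2\,\E[\beta_k^2]\,|\hat\phi(k)|^2\le\int_0^1\phi^2.
\end{align}
Lemma~\ref{lem.complete} makes the increments uncorrelated without changing $\E Z_T$.
\end{proof}

The example above was free to choose the times. The next theorem fixes them. Let $B_p(\mu)$ be the supremum of $|\E Z_T|$ over all joint distributions in which the $Z_i$ are centered, \eqref{eq.inc} holds, and $t_T$ has law $\mu$.

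\begin{theorem}\label{thm.two}
For all distinct $t_1,\dots,t_n\in[0,1]$ and every probability measure $\mu$ on these points,
\begin{align}
c_pS-C\sqrt{S\ln S}\le B_p(\mu)\le c_pS+C\ln S,
\end{align}
where $S=S(\mu)$. If $p=2$, there is an example with uncorrelated increments and $\E Z_T\ge S/\pi-C\sqrt S$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By~\eqref{eq.master}, it suffices to show that $\Phi(\mu)\le S+C\ln S$. Let $1\le a\le b$, and let $k\ge0$ have support in $[-a,a]$ and integral $m$. By Jensen's inequality, convolving a function $F\ge0$ with a probability density does not decrease $\int F^{1/q}$. The convolution of $k$ with the uniform density on $[-b,b]$ is at most $m(1+a/b)$ times the uniform density on $[-a-b,a+b]$. Hence
\begin{align}
\int_{I_h}(\mu*k_h)^{1/q}\le m^{1/q}(1+a/b)\,A\big(2(a+b)h\big).
\end{align}
We use this when $2(a+b)h\le1$, and H\"older's bound $2m^{1/q}$ for the other $h\le1$. The result is
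\begin{align}\label{eq.piece}
\int_0^1\int_{I_h}(\mu*k_h)^{1/q}\,\frac{dh}h\le m^{1/q}\big((1+a/b)S+2\ln(4b)\big).
\end{align}
For $N\ge2$, split $\kappa$ into its restrictions to $\{|x|\le N\}$ and to $\{2^{j-1}N<|x|\le2^jN\}$, $j\ge1$. Apply~\eqref{eq.piece} to the first piece with $a=N$, $b=N^2$ and $m\le1$. Apply it to the others with $a=b=2^jN$ and $m\le C(2^jN)^{1-p}$. By subadditivity,
\begin{align}
\Phi(\mu)\le S+S/N+CN^{-(p-1)/q}S+C\ln N.
\end{align}
Taking $N=(2S)^{\max\{1,\,q/(p-1)\}}$ proves the upper bound.

\medskip
\emph{Choice of scales.} In the lower bounds we may assume that $S$ exceeds a constant depending on $p$. Otherwise variables independent of $T$ suffice, after enlarging $C$. Given $\theta\ge1$ and $\xi\in[0,\theta]$, put $r_b=e^{-\xi-b\theta}$ for integers $b\ge0$. The average of $\theta\sum_{b\ge1}A(r_b)$ over $\xi$ equals $\int_\theta^\infty A(e^{-u})\,du\ge S-2\theta$. We can therefore fix $\xi$ and a finite $m$ with
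\begin{align}\label{eq.scales}
\theta\sum_{b=1}^mA(r_b)\ge S-2\theta-1.
\end{align}
Below, $b$ ranges over $1,\dots,m$. For each $b$ we place one logarithmic peak near $t_T$, with a height that compensates for the local density of $\mu$.

\medskip
\emph{Lower bound for general $p$.} Take $\theta=\sqrt{S\ln S}$ and $\gamma=2pq\ln S<\theta$. Define
\begin{align}
R_b=e^{-\gamma}r_{b-1},\qquad \ell_b(x)=\ln^+\frac{R_b}{\max\{|x|,r_b\}},\qquad
\omega_b(d)=\norm{\ell_b(\cdot+d)-\ell_b}_{L^p(\R)}.
\end{align}
The function $\ell_b$ is a $1$-Lipschitz function of $\ln|x|$. It also satisfies $\norm{\ell_b}_{L^p}\le CR_b^{1/p}$ and $\norm{\ell_b'}_{L^p}\le Cr_b^{-1/q}$. With Lemma~\ref{lem.log}, these three facts give, for $d>0$,
\begin{align}
\omega_b(d)\le d^{1/p}\min\big\{c_p^{-1},\ C(R_b/d)^{1/p},\ C(d/r_b)^{1/q}\big\}.
\end{align}
At most one $b$ satisfies $r_be^{-\gamma/2}<d\le R_be^{\gamma/2}$, and for it we use the first bound. The other two bounds give geometric series over the remaining $b$. Thus
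\begin{align}\label{eq.omega}
\sum_b\omega_b(d)\le d^{1/p}\big(c_p^{-1}+Ce^{-\gamma/(2p)}+Ce^{-\gamma/(2q)}\big)\le c_p^{-1}(1+C/S)\,d^{1/p}.
\end{align}

Let $V'$ be uniform on $[0,1]$ and independent of $T$. The density $\rho_b$ of $U_b=t_T+r_bV'$ satisfies $\int\rho_b^{1/q}=A(r_b)$. Define
\begin{align}
E_b=\big\{x:\mu([x-3R_b,x+3R_b])\le S^{-q}\big\},\qquad
Y_b(t)=\frac{\one(U_b\in E_b)}{\rho_b(U_b)^{1/p}}\,\ell_b(t-U_b).
\end{align}
The density cancels when we take $p$-th moments, so
\begin{align}
\norm{Y_b(s)-Y_b(t)}_p\le\omega_b(|s-t|),\qquad\norm{Y_b(t)}_p\le CR_b^{1/p}.
\end{align}

The restriction to $E_b$ makes centering cheap. If $Y_b(t)\ne0$, then $t_T$ lies in the deterministic interval $[t-2R_b,t+2R_b]$. That interval is contained in $[U_b-3R_b,U_b+3R_b]$, so its mass is at most $S^{-q}$. Hence $\Prob(Y_b(t)\ne0)\le S^{-q}$ for every $t$. By H\"older's inequality,
\begin{align}
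|\E Y_b(s)-\E Y_b(t)|\le(2/S)\,\omega_b(|s-t|).
\end{align}
In view of~\eqref{eq.omega}, there is a constant $C_1=C_1(p)$ such that the centered variables
\begin{align}
Z_i=\frac{c_p}{1+C_1/S}\sum_b\big(Y_b(t_i)-\E Y_b(t_i)\big)
\end{align}
satisfy~\eqref{eq.inc}.

It remains to evaluate the bias. We have $\ell_b(t_T-U_b)=\theta-\gamma$. By Markov's inequality, the complement of $E_b$ has Lebesgue measure at most $6R_bS^q$. H\"older's inequality then gives
\begin{align}
\E[Y_b(t_T)]=(\theta-\gamma)\int_{E_b}\rho_b^{1/q}\ge(\theta-\gamma)\big(A(r_b)-(6R_bS^q)^{1/p}\big).
\end{align}
Since $\sum_bR_b^{1/p}\le CS^{-2q}$, the subtracted terms sum to at most $C$. For the same reason $\sup_t\sum_b\E Y_b(t)\le C$. By~\eqref{eq.scales},
\begin{align}
\E Z_T\ge\frac{c_p}{1+C_1/S}\Big(\Big(1-\frac\gamma\theta\Big)(S-2\theta-1)-C\Big)\ge c_pS-C\sqrt{S\ln S}.
\end{align}

\medskip
\emph{Uncorrelated increments.} Let $p=2$, and now take $\theta=\ln\lceil e^{\sqrt S}\rceil$ in~\eqref{eq.scales}. For $y\in[0,r_0)$ and $0\le b\le m$, let $\mathcal P_b$ be the partition of $\R$ into the intervals $[x,x+r_b)$ with $x\in y+r_b\mathbb Z$. These partitions are nested because $e^\theta$ is an integer. Put $A_b=\sum_{Q\in\mathcal P_b}\sqrt{r_b\,\mu(Q)}$. The average of $A_b$ over $y$ is $A(r_b)$, so we may fix $y$ with
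\begin{align}
\theta\sum_{b=1}^mA_b\ge S-2\theta-1.
\end{align}
Also $A_0\le2$ by the Cauchy--Schwarz inequality.

Let $Q_b\in\mathcal P_b$ be the interval containing $t_T$. For $1\le b\le m$, redefine
\begin{align}
\ell_b(x)=\frac12\ln\frac{x^2+r_{b-1}^2}{x^2+r_b^2},\qquad
Y_b(t)=\frac1{\pi\sqrt{r_b\,\mu(Q_b)}}\int_{Q_b}\ell_b(t-x)\,dx,
\end{align}
and put $Z(t)=\sum_{b=1}^m\big(Y_b(t)-\E[Y_b(t)\mid Q_{b-1}]\big)$. For any real $F\in L^2(\R)$,
\begin{align}\label{eq.bessel}
\E\bigg[\frac1{r_b\,\mu(Q_b)}\Big(\int_{Q_b}F\Big)^2\bigg]\le\sum_{Q\in\mathcal P_b}\frac1{r_b}\Big(\int_QF\Big)^2\le\int_\R F^2.
\end{align}
Let $\phi$ be a step function supported in $[0,1]$, and put $F_b(x)=\int\phi(t)\ell_b'(t-x)\,dt$. At angular frequency $\zeta$, the Fourier transform of $\ell_b'$ has modulus $\pi(e^{-r_b|\zeta|}-e^{-r_{b-1}|\zeta|})$. These moduli sum to at most $\pi$, so their squares sum to at most $\pi^2$. The summands of $Z$ are martingale differences in $b$. By~\eqref{eq.bessel} and Plancherel's theorem,
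\begin{align}
\E\Big(\int\phi Z'\Big)^2\le\sum_b\E\Big(\int\phi Y_b'\Big)^2\le\frac1{\pi^2}\sum_b\int F_b^2\le\int\phi^2.
\end{align}
Thus Lemma~\ref{lem.complete} applies.

Since $\ell_b\ge\theta-1$ on $[-r_b,r_b]$, we have $\E[Y_b(t_T)]\ge(\theta-1)A_b/\pi$. By~\eqref{eq.bessel}, $\norm{Y_b(t)}_2\le\norm{\ell_b}_{L^2}\le C\sqrt{r_{b-1}}$. So for every $t$ and every $Q\in\mathcal P_{b-1}$ of positive mass,
\begin{align}
\E[Y_b(t)\mid Q_{b-1}=Q]\le C\sqrt{r_{b-1}/\mu(Q)}.
\end{align}
This bound is uniform in $t$, so the $b$-th centering term, evaluated at $t_T$, has mean at most $CA_{b-1}$. We conclude that
\[
\E[Z(t_T)]\ge\frac{\theta-C}\pi\sum_{b=1}^mA_b-C\ge\frac S\pi-C\sqrt S.\qedhere
\]
\end{proof}

\subsection{Discussions}

For uniform $T$, the bound of Lemma~\ref{lem.jhw} is asymptotic to $n^{1/p}$, whereas Theorem~\ref{thm.one} gives $c_p\ln n+C$. The same bound holds for the $p$-norm of the maximum.

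\begin{corollary}\label{cor.rm}
Let $D_p(n)$ be the smallest number that can replace $\log_2(2n)$ in Lemma~\ref{lem.rm}. For $1<p<\infty$,
\begin{align}
c_p(\ln n-1)\le D_p(n)\le c_p\ln n+C.
\end{align}
\end{corollary}

\begin{proof}
For the upper bound we may assume that the $a_i$ are positive and sum to one. Put $t_k=a_1+\dots+a_k$ and $Z_k=X_1+\dots+X_k$, and add the point $t_0=0$ with $Z_0=0$. Let $T\in\{1,\dots,n\}$ maximize $|Z_k|$. Unless $Z_T=0$ almost surely, take $Y$ proportional to $|Z_T|^{p-1}$ in~\eqref{eq.master}. This gives $\norm{Z_T}_p\le C+c_p\Phi(\nu)$. Applying~\eqref{eq.PhiH} and~\eqref{eq.Hrange} to $\nu$ yields $\Phi(\nu)\le\ln n+C$.

For the lower bound, let $U$ be uniform on $[0,1]$ and put $Z(t)=-c_p\ln\max\{|t-U|,1/n\}$. By Lemma~\ref{lem.log}, the variables $X_k=Z(k/n)-Z((k-1)/n)$ satisfy the hypothesis with $a_k=1/n$. Moreover $\max_{1\le k\le n}Z(k/n)=c_p\ln n$ and $\E Z(0)\le c_p$.
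\end{proof}

The Shannon entropy cannot take the place of $\Hq(T)$. Give one index probability $1-\epsilon$ and spread the rest evenly over $m$ other indices, with $\epsilon=1/\ln m$. Then $H(T)\le1+\ln2$, while $\Hq(T)\ge\epsilon^{1/q}\ln m=(\ln m)^{1/p}$. By Theorem~\ref{thm.one}, the bias can tend to infinity while $H(T)$ stays bounded. The mutual information between $T$ and $(Z_1,\dots,Z_n)$ then stays bounded too. For $p=2$ this happens even with uncorrelated increments.

The bound of Lemma~\ref{lem.jhw} vanishes for deterministic $T$, and~\eqref{eq.oneup} has a version that does so as well. Suppose that $\Prob(T\ne1)=\epsilon>0$, and let $T'$ have the law of $T$ given $T\ne1$. Write $\E Z_T=\E[(Z_T-Z_1)\one(T\ne1)]$. Using~\eqref{eq.master} with $Y=\epsilon^{-1/q}\one(T\ne1)$ for the first term and H\"older's inequality for the second, we get
\begin{align}
|\E Z_T|\le\epsilon^{1/q}\big(c_p\Hq(T')+C\big).
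\end{align}

Theorem~\ref{thm.two} also applies to the maximum over a given finite set of times, since $\E\max_iZ_i=\sup_T\E Z_T$. Let $S^*$ be the supremum of $S(\mu)$ over measures on that set. Then the supremum of $\E\max_iZ_i$ over centered variables satisfying~\eqref{eq.inc} is $c_pS^*+O_p(\sqrt{S^*\ln S^*})$. For $p=2$ the same holds within the class of uncorrelated increments. This is a counterpart, with the exact leading constant, of the characterizations in~\cite{pasz,bed13}. We do not claim that the error terms in Theorems~\ref{thm.one} and~\ref{thm.two} are optimal.

\appendix
\section{Auxiliary lemmas}\label{sec.aux}

\begin{lemma}\label{lem.log}
For $h>0$,
\begin{align}
\int_\R\left|\ln\Big|\frac{x+h}x\Big|\right|^pdx=c_p^{-p}h.
\end{align}
For $0<h<1$,
\begin{align}
\int_0^1\left|\ln\Big|\frac{\sin\pi(x+h)}{\sin\pi x}\Big|\right|^pdx\le c_p^{-p}h.
\end{align}
\end{lemma}

\begin{proof}
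By translation and scaling, the first integral is $h\int|L|^p$. Up to a null set, $\{|L|>u\}$ is the set where $\tanh(u/2)<2|x|<\coth(u/2)$. Its measure is $2/\sinh u=4\sum_{k\ge0}e^{-(2k+1)u}$. Integrating against $pu^{p-1}du$ gives $c_p^{-p}$.

In the second integral the ratio of sines equals $\cos\pi h+\sin\pi h\cot\pi x$. For uniform $x$, the variable $\cot\pi x$ is standard Cauchy. So the absolute value of the ratio has density
\begin{align}
\frac{\sin\pi h}\pi\cdot\frac{2(1+y^2)}{(1+y^2)^2-4y^2\cos^2\pi h}\le\frac{2h(1+y^2)}{(1-y^2)^2}=\frac h{(y-1)^2}+\frac h{(y+1)^2},\qquad y>0.
\end{align}
The right side is the density of the image of Lebesgue measure on $\R$ under $x\mapsto|1+h/x|$. The second claim thus follows from the first.
\end{proof}

\begin{lemma}\label{lem.interp}
Assume~\eqref{eq.inc}. Interpolate the $Z_i$ linearly between neighboring times, and extend by constants beyond the extreme times. The resulting process satisfies $\E|Z(s)-Z(t)|^p\le|s-t|$ for all $s,t\in\R$.
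\end{lemma}

\begin{proof}
It is enough to treat $s<t$ between the extreme times. Using one auxiliary uniform variable, round $s$ and $t$ to neighboring times $\hat s\le\hat t$ with $\E\hat s=s$ and $\E\hat t=t$. Then $Z(t)-Z(s)$ is the average of $Z(\hat t)-Z(\hat s)$ over the rounding. Jensen's inequality gives $\E|Z(t)-Z(s)|^p\le\E(\hat t-\hat s)=t-s$.
\end{proof}

\begin{lemma}\label{lem.repro}
Let $f:\R\to\R$ be Lipschitz, zero on $(-\infty,0]$ and constant on $[1,\infty)$. For every $t$,
\begin{align}
|f(t)|\le|f(1)|+C\norm{f}_{L^p[0,1]}+\int_0^1\int_{-h/2}^{1+h/2}|f(y+h/2)-f(y-h/2)|\,\Big|g\Big(\frac{y-t}h\Big)\Big|\,dy\,\frac{dh}{h^2}.
\end{align}
\end{lemma}

\begin{proof}
Define $K(x)=x^{-1}\int_{x-1/2}^{x+1/2}g$. The function $g$ is odd and is nonnegative on $(0,\infty)$. Hence $K$ is even, and $K(x)=x^{-1}\int_{|x-1/2|}^{x+1/2}g\ge0$ for $x>0$. By Tonelli's theorem,
\begin{align}
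\int_\R K=2\int_0^\infty g(v)\int_{|v-1/2|}^{v+1/2}\frac{dx}x\,dv=\int_\R gL=1.
\end{align}
We have $|x|K(x)\le\norm{g}_{L^q}=c_p$ everywhere, and $K(x)\le C\ln^{p-1}(1/|x|)$ for $|x|\le1/4$. Thus $K\in L^q(\R)$.

Put $F(h)=\int f(t+hx)K(x)\,dx$. Then $F(h)\to f(t)$ as $h\to0$, and
\begin{align}
|F(1)|\le|f(1)|+\norm{K}_{L^q}\norm{f}_{L^p[0,1]}.
\end{align}
Since $f'$ is bounded and compactly supported, Fubini's theorem gives, for $0<\epsilon<1$,
\begin{align}
F(1)-F(\epsilon)&=\int_\epsilon^1\int_\R f'(t+hx)\,xK(x)\,dx\,dh\\
&=\int_\epsilon^1\int_\R g(v)\big(f(t+hv+h/2)-f(t+hv-h/2)\big)\,dv\,\frac{dh}h.
\end{align}
Substitute $y=t+hv$. The difference of values of $f$ vanishes unless $-h/2\le y\le1+h/2$. Taking absolute values and letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem.complete}
Let $Z$ be a centered process with smooth paths, jointly distributed with $T$. Suppose that $\E(\int_0^1\phi Z')^2\le\int_0^1\phi^2$ for all real step functions $\phi$. Then there are centered variables $\tilde Z_1,\dots,\tilde Z_n$ with uncorrelated increments and $\E\tilde Z_T=\E[Z(t_T)]$.
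\end{lemma}

\begin{proof}
Sort the times. Let $\Sigma$ be the covariance matrix of the successive differences of $Z$, and let $D$ be the diagonal matrix of the gaps between the times. By hypothesis $D-\Sigma$ is positive semidefinite. Add to the differences a centered Gaussian vector with covariance $D-\Sigma$, independent of $(Z,T)$. The new differences have covariance $D$. By independence, the added partial sum has mean zero at $T$.
\end{proof}

\section{Proof of the classical maximal inequality}\label{sec.classical}

We prove Lemma~\ref{lem.rm}. For $0\le j\le\lfloor\log_2n\rfloor$, consider the blocks $\{l2^j+1,\dots,(l+1)2^j\}$ contained in $\{1,\dots,n\}$. Let $M_j$ be the largest absolute value of the sum of the $X_i$ over such a block. The blocks are disjoint, so $\E M_j^p\le a_1+\dots+a_n$. Every set $\{1,\dots,k\}$ is a disjoint union of blocks, at most one for each $j$. Hence $\max_k|X_1+\dots+X_k|\le\sum_jM_j$, and the triangle inequality gives~\eqref{eq.rm}.

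\end{document}
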